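\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\cro}{\mathsf{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Backtracking Frees Sketched Gradient Descent\\ from the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\it Gradient Projection Classical Sketch} (GPCS) \cite{tgd} applies projected gradient descent to a randomly compressed constrained least-squares problem. Its theory concerns fixed step sizes, while its experiments use a line search. In this paper we ask whether the line search itself takes advantage of the low-dimensional structure of the solution. For Gaussian sketches we prove that Armijo's rule along the projection arc does. For every closed convex constraint set, and every sketch size $m$ a fixed factor above the recovery threshold, it converges at a linear rate that does not depend on the ambient dimension $d$. We also prove that the warm-started rule used in the GPCS experiments can need order $d/m$ iterations at any oversampling factor between $1$ and $3/2+\sqrt2$. Hence the choice of line search can decide whether a small sketch saves computation.
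\end{abstract}

\section{Introduction}

Sketching replaces a large regression problem by a small random one. When the solution is sparse, of low rank or otherwise structured, the number of rows that must be kept is set by its intrinsic dimension \cite{pw}. Sketched gradient algorithms \cite{tgd,gpis} solve the small problem by projected gradient descent (PGD). A small sketch makes each iteration cheap, but the saving is lost if the number of iterations grows in proportion.

Tang, Golbabaee and Davies \cite{tgd} analyze this trade-off for two fixed step sizes. Their experiments use neither, and take the steps from a backtracking line search. The classical analysis of backtracking only guarantees a step comparable to the inverse of the global Lipschitz constant, which ignores the constraint set. This paper studies what backtracking achieves when the sketch is close to the smallest one that permits recovery.

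\section{Background}

We observe
\begin{equation}
y=Ax^\star+w,\qquad x^\star\in\K,\qquad A\in\R^{n\times d},\quad n\ge d,
\end{equation}
where $\K$ is closed and convex and has more than one point. Throughout, the sketch $S$ has $m$ rows and independent standard normal entries. The sketched problem is
\begin{equation}\label{CS}
\min_{x\in\K}\ \Big\{f(x):=\tfrac12\|Sy-SAx\|^2\Big\}.
\end{equation}
Noiseless recovery has a phase transition at $m\approx\W^2$, where $\W$ is the Gaussian width in Definition \ref{D1} below \cite{gordon,almt}.

In \cite{tgd}, the greedy step gives a rate free of $d$ when $m$ exceeds $\W^2$ times a squared condition number. The conservative step works down to the transition, but needs order $d/m$ iterations per halving of the error. For $A=I$, Oymak, Recht and Soltanolkotabi \cite[Theorems 2.3 and 2.4]{ors} obtain a rate free of $d$ above four times the transition, with a step tuned to $\W$. Below that point their bound also has the factor $d/m$. Restricted smoothness arguments \cite{anw} require a sufficiently large oversampling factor.

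More is known for other iterations. Approximate message passing, which has a memory term, reaches the transition with a sharp rate for $A=I$ in the proportional asymptotic regime \cite{bmn}. Conditional gradient methods move along segments, and their bounds depend only on the diameter of $SA\K$ \cite{jaggi}. That argument does not apply to the curved path along which PGD backtracks.

\subsection{Main contributions}

\begin{itemize}
\item We show that plain PGD with the Armijo rule of Bertsekas \cite{bertsekas} converges at a rate free of $d$ at every oversampling factor larger than one (Theorem \ref{T1}). The rule needs no knowledge of $\W$. The proof rests on a property of Gaussian matrices that holds simultaneously along all projection arcs of a convex set (Theorem \ref{T2}).
\item We show that the warm-started rule of Nesterov \cite{nesterov}, used in \cite{tgd,gpis}, has no such guarantee. With orthonormal columns, no noise and a weighted group-sparsity ball, it can remain at the conservative rate forever (Theorem \ref{T3}).
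\end{itemize}

\section{GPCS with line search}

The {\it projection arc} from $x\in\K$ is $x(\eta)=\mathcal P_\K(x-\eta\nabla f(x))$, $\eta>0$. We compare two ways of choosing a point on it.

{\bf Rule (A)} \cite{bertsekas}. At every iteration try $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ until $f(x(\eta))\le f(x)+\frac12\ip{\nabla f(x)}{x(\eta)-x}$. Equivalently,
\begin{equation}\label{testA}
\|SA(x(\eta)-x)\|^2\le\ip{\nabla f(x)}{x-x(\eta)}.
\end{equation}

{\bf Rule (N)} \cite{nesterov}. Fix $\gamma>1$; the value in \cite{gpis} is $\gamma=2$. Start from $\gamma$ times the last accepted step, or from $\bar\eta$ in the first iteration, and divide by $\gamma$ until
\begin{equation}\label{testN}
\eta\|SA(x(\eta)-x)\|^2\le\|x(\eta)-x\|^2.
\end{equation}

Both tests hold whenever $\eta\le\|SA\|^{-2}$.

\begin{algorithm}[h]
Input: $x_0\in\K$, sketch size $m$, initial trial step $\bar\eta$\;
Draw $S$ and form $SA$ and $Sy$\;
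\For{$k=0,1,2,\dots$}{
Select $\eta_k$ by rule (A) or rule (N)\;
$x_{k+1}=\mathcal P_\K\big(x_k-\eta_k(SA)^T(SAx_k-Sy)\big)$\;
}
\caption{GPCS with line search}
\end{algorithm}

\section{Convergence analysis}

We first fix the quantities that describe the constraint and the data. The letter $C$ denotes absolute constants, and $\xi$ denotes a standard Gaussian vector independent of all variables introduced before it.

\begin{definition}\label{D1}
The Gaussian width of a set $T$ is $\W(T)=\E\sup_{u\in T}\ip{\xi}{u}$. With $\mathcal C$ the closed cone generated by $\K-x^\star$, we write $\W=\W(A\mathcal C\cap\mathbb S^{n-1})$.
\end{definition}

\begin{definition}
The smallest and largest eigenvalues of $A^TA$ are $\mu$ and $L$. We assume $\mu>0$ and put $\kappa=L/\mu$.
\end{definition}

This assumption concerns the unsketched problem; $f$ is not strongly convex when $m<d$. Our main result is the following.

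\begin{theorem}\label{T1}
Let $0<\epsilon<1$, $\W\le(1-\epsilon)\sqrt m$ and $d\le\exp(e^m)$. Fix $w$, $x_0\in\K$ and $\bar\eta\ge1/(mL)$. With probability at least $1-9e^{-\epsilon^2m/32}$, rule (A) gives, for all $k\le e^m$,
\begin{equation}
\|A(x_k-x^\star)\|\le\frac6\epsilon(1-c)^k\|A(x_0-x^\star)\|+\frac{62}{\epsilon^2}\|w\|,
\qquad c=\exp\big(-C(\kappa/\epsilon)^7\big).
\end{equation}
\end{theorem}

All proofs are given in the appendix. For fixed $\epsilon$ and $\kappa$, the number of gradient evaluations per halving of the error is bounded uniformly in $d$ and $\K$. With $\bar\eta=1/(mL)$, each iteration makes $O(\log(2+d/m))$ trials with high probability. The factor $d/m$ in the cost of the conservative step is therefore replaced by a logarithm. The condition on $m$ is essentially necessary, since recovery fails below the transition.

The constant $c$ is very small, so the theorem identifies the scaling in $d$ and does not predict running times. It also uses $\mu$, whereas \cite{tgd} needs only a cone-restricted version of $\mu$.

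\subsection{Gaussian sketches along a projection arc}

The steps accepted by rule (A) may be tiny. What we prove is that some step passes the test while making a fixed amount of progress.

\begin{definition}\label{D3}
Let $\M\subset\R^d$ be compact and convex with $\W(\M)\le1$. Let $|\cdot|$ be an inner-product norm with $\kappa^{-1/2}\|u\|\le|u|\le\|u\|$. For $v\in\M$, $z\in\R^d$ and $\theta>0$, the gap is
\[
\Psi_\theta(v;z)=\max_{u\in\M}\Big\{\ip{z}{u-v}-\frac\theta2|u-v|^2\Big\},
\]
and the maximizer is denoted by $v+\Delta_\theta$. We write $\Phi_\theta$ for the gap defined with $\|\cdot\|$ in place of $|\cdot|$, so that $\Phi_\theta\le\Psi_\theta$.
\end{definition}

The parameter $\theta$ is an inverse step size. The gap is nonincreasing in $\theta$. Shrinking $\Delta_\theta$ toward zero, and strong concavity of the objective, give respectively
\begin{equation}\label{basic}
\theta\Psi_\theta\ \text{is nondecreasing},\qquad
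\tfrac\theta2|\Delta_\theta|^2\le\Psi_\theta\le\ip{z}{\Delta_\theta}\le2\Psi_\theta .
\end{equation}
The same holds for $\Phi$.

\begin{theorem}\label{T2}
Let $0<\delta<1$, $m\ge2$, $d\le\exp(e^m)$ and $\operatorname{diam}\M\le m^{-1/2}$. Put $\Lambda=\lceil C\kappa/\sqrt\delta\,\rceil$ and $c_0=\Lambda^{-20\Lambda^4}/8$. With probability at least $1-3e^{-2m}$, the Gaussian matrix $S\in\R^{m\times d}$ has the following property. For every $v\in\M$ and unit $r\in\R^m$ with $\Psi_m(v;S^Tr)\ge\delta$, there is $\theta_*\ge m/\delta$ such that
\[
c_0\le\Psi_\theta\le\delta\quad\text{and}\quad\|S\Delta_\theta\|^2\le\delta\,\Psi_\theta
\qquad\text{for all }\theta\in[\theta_*,2\theta_*].
\]
\end{theorem}

Here $v$ and $r$ may depend on $S$ in any way, as the iterates and residuals do. The constant $c_0$ must be exponentially small in $1/\delta$ (Appendix \ref{sharp}).

\subsection{Entropy bounds for nearly stationary points}

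To prove Theorem \ref{T2} we bound the information that a point $v$ with a small gap can carry once the gradient $g$ is known.

\begin{definition}
An $H$-pair is a random pair $(g,v)\in\R^d\times\M$ in which $g$ has density at most $e^H$ times the standard Gaussian density. For $0<\tau\le1/2$, set
\[
\varphi(\theta)=\E\Phi_\theta(v;g),\qquad
F(\theta,\tau)=\E\Phi_\theta\big(v;\sqrt{1-\tau}\,g+\sqrt\tau\,\xi\big).
\]
For a bounded random vector $V$, set $Y_t=tV+\xi$ and
\[
e_V(t)=\E\|V-\E[V\mid g,Y_t]\|^2,\quad I_V(t)=I(V;Y_t\mid g),\quad
\Gamma_V(t)=\frac{I_V(t)}t+\int_t^\infty e_V(a)\,da .
\]
Finally, set
\[
\mathcal E(\theta,\tau)=\frac{I_v(\theta/\sqrt\tau)-H}{\theta}+(1-\tau)\Big(2\partial_\tau F+\frac\theta\tau\partial_\theta F\Big)(\theta,\tau).
\]
\end{definition}

The first three lemmas concern an arbitrary $H$-pair.

\begin{lemma}\label{L1}
(Bound by the width) We have $\mathcal E(\theta,\tau)\le1$. If $\theta\ge H$, then
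\begin{equation}\label{first}
F(\theta,\tau)+\frac\tau\theta I_v(\theta/\sqrt\tau)\le14\,(\varphi(\theta)+\tau).
\end{equation}
\end{lemma}

\begin{lemma}\label{L2}
(Bound by a coarser scale) If $H\le\theta'\le\theta$, $\varphi(\theta')\le\tau'\le1/2$ and $\tau\le\tau'/2$, then
\[
\mathcal E(\theta,\tau)\le\frac{2F(\theta',\tau')}{\tau'}+C\Big(\frac\tau{\tau'}+\sqrt{\frac{\theta'}\theta}\Big).
\]
\end{lemma}

The exact coefficient $2$ makes these bounds telescope. All scales share one budget, the width of $\M$, so some scale must use little of it.

\begin{lemma}\label{L3}
(A scale with little information) Let $\Lambda\ge2$ be an integer, $N=\Lambda^4$ and $D_j=\Lambda^{-20j}$. Suppose that positive numbers $\theta_1,\dots,\theta_{N+1}$ satisfy $\theta_1\ge\Lambda^6H$, $\theta_{j+1}\ge\Lambda^{18}\theta_j$ and $\varphi(\theta_j)\le D_j$. Then for some $j\le N$,
\[
\Gamma_v(t_j)\le C\sqrt{D_j}/\Lambda,\qquad\text{where } t_j=\theta_j/(\Lambda^3\sqrt{D_j}).
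\]
\end{lemma}

\begin{lemma}\label{L4}
(Chaining) Let $(g,g')$ have density at most $e^H$ times the standard Gaussian density on $\R^{2d}$. For any jointly distributed $V=(v,v^+)\in\M^2$ and any $t>0$,
\[
\E\ip{g'}{v^+-v}\le\frac t2\E\|v^+-v\|^2+\frac{2H}t+10\,\Gamma_V(t).
\]
\end{lemma}

Lemmas \ref{L1} and \ref{L2} start from the bound of McMullen and Vitale on the Wills functional \cite{mcmullen,vitale}, whose relation to coding and metric entropy is developed in \cite{mourtada}. Lemma \ref{L4} is a form of the mutual-information chaining of \cite{aav}. The idea of relating widths to estimation error integrated over noise levels appears in \cite{pz,zadik}.

\section{A synthetic example}

We now examine rule (N) on an instance whose iterates can be followed analytically. Fix $\gamma>1$, a number $\omega>0$ with
\[
1<\omega^{-2}<(1+\gamma^{-1/2})^2,
\]
and $\rho_0\in(\max\{\omega,1/\gamma\},1)$. For an integer $J$, put $\ell=\rho_0\gamma^J$ and $d=1+\lceil\ell m\rceil$. Take $A^TA=I$, $w=0$ and
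\[
\K=\Big\{(a,z)\in\R\times\R^{d-1}:\ |a|+\frac{\sqrt\ell}{\omega}\|z\|\le1\Big\},\qquad x^\star=(-1,0).
\]
Start from $x_0=0$ with the greedy step $\bar\eta=1/m$.

\begin{theorem}\label{T3}
There is $C'=C'(\gamma,\omega,\rho_0)$ with the following property. As $m,J\to\infty$, we have $m/\W^2\to\omega^{-2}$, and with probability tending to one rule (N) gives
\[
\|x_k-x^\star\|\ge(1-C'm/d)^k\,\|x_0-x^\star\|\qquad\text{for all }k\ge0 .
\]
\end{theorem}

For $\gamma=2$ this covers every oversampling factor between $1$ and $3/2+\sqrt2\approx2.91$. Theorem \ref{T1} applies to the same instances with $\kappa=1$, provided $d\le\exp(e^m)$.

The threshold comes from a comparison of two growth rates. A long step amplifies an oscillation across the cone by about $\omega/(1-\omega)$. The amplitude tolerated by \eqref{testN} grows like $\sqrt\eta$, hence by about $\sqrt\gamma$ per iteration. When the first factor is larger, every attempt to lengthen the step ends in a rejection.

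\section{Conclusion}

We have shown that a classical line search gives GPCS a linear rate independent of the ambient dimension down to the recovery threshold, and that another common line search does not. We have not determined the true dependence of the rate on $\epsilon$ and $\kappa$, nor whether rule (N) is fast for all constraint sets above the threshold of Theorem \ref{T3}. The proofs are specific to Gaussian sketches.

\begin{thebibliography}{99}\small
\bibitem{tgd} J.~Tang, M.~Golbabaee and M.~Davies, ``Exploiting the structure via sketched gradient algorithms,'' arXiv:1705.05348, 2017.
\bibitem{pw} M.~Pilanci and M.~J.~Wainwright, ``Randomized sketches of convex programs with sharp guarantees,'' {\it IEEE Trans. Inf. Theory}, 2015.
\bibitem{gpis} J.~Tang, M.~Golbabaee and M.~Davies, ``Gradient projection iterative sketch for large-scale constrained least-squares,'' {\it ICML}, 2017.
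\bibitem{gordon} Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' {\it Geometric Aspects of Functional Analysis}, 1988.
\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B.~McCoy and J.~A.~Tropp, ``Living on the edge: phase transitions in convex programs with random data,'' {\it Inf. Inference}, 2014.
\bibitem{ors} S.~Oymak, B.~Recht and M.~Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' arXiv:1507.04793, 2015.
\bibitem{anw} A.~Agarwal, S.~Negahban and M.~J.~Wainwright, ``Fast global convergence of gradient methods for high-dimensional statistical recovery,'' {\it Ann. Statist.}, 2012.
\bibitem{bmn} R.~Berthier, A.~Montanari and P.-M.~Nguyen, ``State evolution for approximate message passing with non-separable functions,'' arXiv:1708.03950, 2017.
\bibitem{jaggi} M.~Jaggi, ``Revisiting Frank--Wolfe: projection-free sparse convex optimization,'' {\it ICML}, 2013.
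\bibitem{bertsekas} D.~P.~Bertsekas, ``On the Goldstein--Levitin--Polyak gradient projection method,'' {\it IEEE Trans. Automat. Control}, 1976.
\bibitem{nesterov} Y.~Nesterov, ``Gradient methods for minimizing composite functions,'' {\it Math. Program.}, 2013.
\bibitem{mcmullen} P.~McMullen, ``Inequalities between intrinsic volumes,'' {\it Monatsh. Math.}, 1991.
\bibitem{vitale} R.~A.~Vitale, ``The Wills functional and Gaussian processes,'' {\it Ann. Probab.}, 1996.
\bibitem{mourtada} J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' preprint, 2023.
\bibitem{aav} A.~R.~Asadi, E.~Abbe and S.~Verd\'u, ``Chaining mutual information and tightening generalization bounds,'' {\it NeurIPS}, 2018.
\bibitem{pz} R.~Pathak and N.~Zhivotovskiy, ``Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes,'' preprint, 2026.
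\bibitem{zadik} I.~Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' preprint, 2026.
\bibitem{bg} S.~G.~Bobkov and F.~G\"otze, ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities,'' {\it J. Funct. Anal.}, 1999.
\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' {\it IEEE Trans. Inf. Theory}, 2005.
\end{thebibliography}

\section{Appendix}

We use three published facts.

\begin{itemize}
\item[(F1)] \cite{gordon} If $T$ lies in the ball of radius $b$ about $0$, then $\E\sup_T\|Su\|\le b\sqrt m+\W(T)$. If $T$ lies in the unit sphere, then $\E\inf_T\|Su\|\ge\sqrt m-1/(2\sqrt m)-\W(T)$. By Gaussian concentration, each variable deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2b^2)}$, with $b=1$ in the second case.
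\item[(F2)] \cite{bg} For Lipschitz $G$, we have $\E\exp\inf_u\{G(u)+\frac12\|\xi-u\|^2\}\le\exp\E G(\xi)$. This is the dual form of Talagrand's transport inequality.
\item[(F3)] \cite{gsv} The function $e_V$ is nonincreasing and $I_V(t)=\int_0^ta\,e_V(a)\,da$. Hence $\Gamma_V(t)=\int_0^\infty\min\{1,a/t\}\,e_V(a)\,da$.
\end{itemize}

\subsection{Proof for Theorem \ref{T1}}

We may assume $m\ge2/\epsilon$, since otherwise the probability bound is vacuous. By (F1), outside an event of probability $3e^{-\epsilon^2m/32}$,
\begin{equation}\label{embed}
\tfrac\epsilon2\sqrt m\,\|u\|\le\|Su\|\le3\sqrt m\,\|u\|\quad(u\in A\mathcal C),\qquad \|Sw\|\le2\sqrt m\,\|w\|.
\end{equation}

{\it One iteration.} Fix $\varrho>0$, put $\lambda=6\varrho\sqrt m$, and let
\[
\M=\{A(x-x^\star)/\lambda:\ x\in\K,\ \|A(x-x^\star)\|\le3\varrho\}\subset\operatorname{range}(A)\cong\R^d .
\]
Its diameter is at most $m^{-1/2}$, and its width is at most $(\W+1)/(2\sqrt m)\le1$. Put $|Ah|=\sqrt\mu\,\|h\|$ and $\delta=\epsilon^2/(128\kappa)$, and suppose that the conclusion of Theorem \ref{T2} holds.

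Consider $x\in\K$ such that $a=\|A(x-x^\star)\|$ lies in $[\varrho,2\varrho]$ and $a\ge8\|w\|/\epsilon$. Set $v=A(x-x^\star)/\lambda$, $R=SAx-Sy$ and $r=-R/\|R\|$. By \eqref{embed}, $\|Sw\|\le\frac12\lambda\|Sv\|$. Thus the angle between $R$ and $Sv$ is at most $\pi/6$, and
\[
\epsilon/24\le\|R\|/\lambda\le3/2,\qquad -\ip{r}{Sv}\ge\epsilon/24,\qquad m|v|^2\le1/9 .
\]
Taking $u=(1-3\epsilon/8)v$ in Definition \ref{D3} gives $\Psi_m(v;S^Tr)\ge\epsilon^2/128\ge\delta$, so Theorem \ref{T2} supplies $\theta_*$.

The point $x(\eta)$ maximizes over $x'\in\K$ the expression
\begin{equation}\label{model}
\ip{\nabla f(x)}{x-x'}-\frac{\|x'-x\|^2}{2\eta}
=\lambda\|R\|\Big(\ip{S^Tr}{u-v}-\frac\theta2|u-v|^2\Big),
\end{equation}
where $u=A(x'-x^\star)/\lambda$ and $\theta=\lambda/(\eta\mu\|R\|)$. The first trial has $\theta\le24\kappa m/\epsilon\le\theta_*$. Hence some $\eta=2^{-i}\bar\eta$, $i\ge0$, has $\theta\in[\theta_*,2\theta_*]$. For this $\eta$, \eqref{basic} gives $\lambda^2\|\Delta_\theta\|^2\le72\kappa\delta^2\varrho^2<\varrho^2$. The truncation at $3\varrho$ is therefore inactive, and $A(x(\eta)-x)=\lambda\Delta_\theta$. Moreover,
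\[
\lambda^2\|S\Delta_\theta\|^2\le\lambda^2\delta\Psi_\theta\le\lambda\|R\|\ip{r}{S\Delta_\theta},
\]
which is \eqref{testA}. So the accepted step is at least $\eta$. The maximum of \eqref{model} is nondecreasing in the step, so the next iterate $x^+$ satisfies
\begin{equation}\label{decrease}
f(x)-f(x^+)\ge\tfrac12\ip{\nabla f(x)}{x-x^+}\ge\tfrac12\lambda\|R\|c_0\ge\tfrac23c_0f(x).
\end{equation}

{\it All iterations.} Let $a_k$ and $R_k$ correspond to $x_k$, and let $b=a_0+\|w\|$, which we may assume positive. The sequence $\|R_k\|$ is nonincreasing, and \eqref{embed} gives
\begin{equation}\label{convert}
\|R_k\|/\sqrt m\le3a_k+2\|w\|,\qquad a_k\le\tfrac2\epsilon\big(\|R_k\|/\sqrt m+2\|w\|\big).
\end{equation}
In particular $a_k\le8b/\epsilon$. Cover $[2^{-e^m}b,8b/\epsilon]$ by at most $2e^m$ intervals $[\varrho,2\varrho]$. Theorem \ref{T2} holds for all of them outside an event of probability $6e^{-m}$.

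Let $k\le e^m$ and $1-c=\sqrt{1-2c_0/3}\ge1/2$. Either \eqref{decrease} holds at all iterations $i<k$, or some $i<k$ has $a_i<\max\{8\|w\|/\epsilon,2^{-k}b\}$. In both cases
\[
\|R_k\|/\sqrt m\le3(1-c)^kb+26\|w\|/\epsilon .
\]
Now \eqref{convert} gives the error bound. Since $\Lambda\le C\kappa^{3/2}/\epsilon$, we have $c\ge\exp(-C(\kappa/\epsilon)^7)$. \qed

\subsection{Proofs for the entropy bounds}

Write $\ent$ for differential entropy and $\cro(Z)=\frac d2\log2\pi+\frac12\E\|Z\|^2$. Then $\ent(Z)\le\cro(Z)$, with equality for a standard Gaussian vector. In our applications all entropies are finite, because the variables have bounded densities and finite second moments.

For arbitrarily dependent $Z\in\R^d$ and $v\in\M$, any $a>0$ and any continuous $\psi:\M\to\R$,
\begin{equation}\label{wills}
\ent(Z+av)\le\cro(Z)+a\,\E\psi(v)+a\,\E\max_{u\in\M}\{\ip{\xi}{u}-\psi(u)\}.
\end{equation}
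Indeed, let $q(x)=(2\pi)^{-d/2}\max_u\exp(-\frac12\|x-au\|^2-a\psi(u))$ and $G(x)=a\max_u\{\ip{x}{u}-\psi(u)\}$. An infimum of maxima dominates the maximum of the infima, so (F2) gives $\log\int q\le\E G(\xi)$. Then \eqref{wills} follows from $\ent(X)\le-\E\log q(X)+\log\int q$.

\subsubsection{Proof for Lemma \ref{L1}}

Put $s=\sqrt\tau$, $\rho=\sqrt{1-\tau}$, $t=\theta/s$ and
\[
z=\rho g+s\xi,\quad \xi^*=sg-\rho\xi,\quad X=z+\theta v,\quad U=\mathcal P_\M(X/\theta)-v .
\]
The maximizer in $\Phi_\theta(v;z)$ is $v+U$. It is unique and bounded, so $F$ is continuously differentiable, with
\begin{equation}\label{deriv}
\partial_\theta F=-\tfrac12\E\|U\|^2,\qquad \partial_\tau F=-\E\ip{\xi^*}{U}/(2s\rho).
\end{equation}
We have $\ent(g)\ge\cro(g)-H$. Since $X=\rho g+s(tv+\xi)$, we also have $\ent(X\mid g)=I_v(t)+d\log s+\cro(\xi)$. The vector $z-\theta U=X-\theta\mathcal P_\M(X/\theta)$ is a function of $X$, and $g-\rho(z-\theta U)=s(\xi^*+\rho tU)$. Hence
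\[
\ent(g\mid X)\le d\log s+\cro(\xi^*+\rho tU).
\]
Insert these three relations in $\ent(X)=\ent(g)+\ent(X\mid g)-\ent(g\mid X)$, and use $\cro(g)+\cro(\xi)=\cro(z)+\cro(\xi^*)$. This yields
\begin{equation}\label{lower}
\ent(X)-\cro(z)\ge I_v(t)-H-\rho t\,\E\ip{\xi^*}{U}-\tfrac12\rho^2t^2\E\|U\|^2=\theta\,\mathcal E(\theta,\tau).
\end{equation}
By \eqref{wills} with $\psi=0$, the left side is at most $\theta$. Thus $\mathcal E\le1$.

Next, \eqref{deriv} and $F=\E\ip{z}{U}-\frac\theta2\E\|U\|^2$ give $2\tau\partial_\tau F+\theta\partial_\theta F=F-\E\ip{g}{U}/\rho$. By \eqref{basic},
\[
\E\ip{g}{U}\le\varphi(\theta/2)+\tfrac\theta4\E\|U\|^2\le2\varphi(\theta)+F/2 .
\]
For $\theta\ge H$ we obtain $\frac\tau\theta I_v(t)+(\rho^2-\rho/2)F\le2\tau+2\varphi(\theta)$. As $\rho^2-\rho/2\ge1/7$, this proves \eqref{first}. \qed

\medskip
We record two consequences. The estimator $\mathcal P_\M(X/\theta)$ is a function of $(g,tv+\xi)$, so
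\begin{equation}\label{mmse}
e_v(\theta/\sqrt\tau)\le-2\partial_\theta F(\theta,\tau)\le2F(\theta,\tau)/\theta .
\end{equation}
Integrating the first inequality in $\theta$ and using \eqref{first}, we get
\begin{equation}\label{tail}
\int_{\theta/\sqrt\tau}^\infty e_v(a)\,da\le56\sqrt\tau\qquad\text{if }\theta\ge H\text{ and }\varphi(\theta)\le\tau\le1/2 .
\end{equation}

\subsubsection{Proof for Lemma \ref{L2}}

We bound the left side of \eqref{lower} again, now conditioning on coarse information about $z$ and $v$. Define $\tau_1\in(0,1)$ by $(1-\tau)(1-\tau_1)^2=1-\tau'$, so that $(\tau'-\tau)/2\le\tau_1\le\tau'$. Put $s_1=\sqrt{\tau_1}$, $\rho_1=\sqrt{1-\tau_1}$ and $\bar\theta=\sqrt{\theta\theta'}$. With new independent standard Gaussian vectors $\xi_1,\xi_2,\xi_3$, let
\[
z_1=\rho_1z+s_1\xi_1,\quad \xi_1^*=s_1z-\rho_1\xi_1,\quad Y=(\bar\theta/s_1)v+\xi_2,\quad O=(z_1,Y).
\]
Then $(z_1,v)$ is an $H$-pair. Its mean gap at $\bar\theta$ is $F(\bar\theta,\tau_2)$, where $\tau_2=1-(1-\tau)(1-\tau_1)\le\tau'$. By \eqref{first}, this is at most $28\tau'\le112\tau_1$. Applying \eqref{first} and \eqref{mmse} to this pair at $(\bar\theta,\tau_1)$ gives
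\begin{equation}\label{side}
I(v;Y\mid z_1)\le C\bar\theta,\qquad \E\|v-\E[v\mid O]\|^2\le C\tau_1/\bar\theta .
\end{equation}

For fixed $u\in\M$ define
\[
\psi_O(u)=s_1^{-1}\,\E\big[\tfrac{\theta'}2\|u-v\|^2-\rho_1\ip{z_1}{u-v}\ \big|\ O\big].
\]
Then $s_1\E\psi_O(v)=\theta'\E\|v-\E[v\mid O]\|^2$. Jensen's inequality and $\E\ip{\xi_3}{v}=0$ give
\[
s_1\E\max_u\{\ip{\xi_3}{u}-\psi_O(u)\}\le\E\Phi_{\theta'}(v;\rho_1z_1+s_1\xi_3)=F(\theta',\tau').
\]
Since $X=\rho_1z_1+s_1(\xi_1^*+\theta v/s_1)$, inequality \eqref{wills}, applied conditionally on $O$, shows that
\[
\ent(X\mid O)\le d\log s_1+\cro(\xi_1^*)+\theta F(\theta',\tau')/\tau_1+C\theta\theta'/\bar\theta .
\]
Also, $X$ is a function of $(z,v)$, so
\[
\ent(X)-\ent(X\mid O)\le\ent(O)-\ent(O\mid z,v)\le\cro(z_1)+I(v;Y\mid z_1)-d\log s_1-\cro(\xi_1).
\]
Add the last two displays and use $\cro(z_1)+\cro(\xi_1^*)=\cro(z)+\cro(\xi_1)$. With \eqref{lower} and \eqref{side}, this gives
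\[
\mathcal E(\theta,\tau)\le F(\theta',\tau')/\tau_1+C\sqrt{\theta'/\theta}.
\]
Finally, $1/\tau_1\le(2/\tau')(1+2\tau/\tau')$ and $F(\theta',\tau')\le28\tau'$. \qed

\subsubsection{Proof for Lemma \ref{L3}}

Put $\tau_j=s_j^2=\Lambda^6D_j$ and $\theta_j'=\Lambda^{-14}\theta_{j+1}\ge\theta_j$. Define
\[
B_1=1,\qquad B_{j+1}=2F(\theta_j',\tau_j)/\tau_j .
\]
By \eqref{first}, $0\le B_j\le56$.

Follow the curve $\theta=t_j\sqrt\tau$ for $\Lambda^2D_j\le\tau\le\tau_j$. On it, $\theta$ runs from $\theta_j/\Lambda^2$ to $\theta_j$, and both $\tau$ and $H/\theta$ are at most $\Lambda^{-4}$. We have $\mathcal E\le B_j+C\Lambda^{-4}$ along the curve. This follows from Lemma \ref{L1} if $j=1$, and from Lemma \ref{L2} with $(\theta',\tau')=(\theta'_{j-1},\tau_{j-1})$ otherwise. By the definition of $\mathcal E$,
\[
\frac{d}{d\tau}F(t_j\sqrt\tau,\tau)\le\frac{B_j}2+C\Lambda^{-4}-\frac{I_v(t_j)}{2t_j\sqrt\tau}.
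\]
At the left endpoint, $\varphi(\theta_j/\Lambda^2)\le\Lambda^2D_j$ by \eqref{basic}, so $F\le28\Lambda^{-4}\tau_j$ by \eqref{first}. Integration gives
\[
F(\theta_j,\tau_j)+\frac{s_j}2\,\frac{I_v(t_j)}{t_j}\le\tau_j\Big(\frac{B_j}2+C\Lambda^{-4}\Big).
\]
Next, integrate \eqref{mmse} over $[\theta_j,\theta_j']$ at $\tau=\tau_j$. Bound the remaining integral, from $\theta_j'/s_j$ to infinity, by \eqref{tail} at $(\theta,\tau)=(\Lambda^{-18}\theta_{j+1},\Lambda^{-2}D_j)$. This is allowed because $\theta\ge\theta_j\ge H$ and $\varphi(\theta)\le\Lambda^{18}D_{j+1}=\tau$. We get
\[
\int_{t_j}^\infty e_v\le\frac2{s_j}\big[F(\theta_j,\tau_j)-F(\theta_j',\tau_j)\big]+56\Lambda^{-4}s_j .
\]
The last two displays imply
\[
\Gamma_v(t_j)/s_j\le B_j-B_{j+1}+C\Lambda^{-4}.
\]
Averaging over $j\le N=\Lambda^4$, we find $j$ with $\Gamma_v(t_j)\le C\Lambda^{-4}s_j=C\sqrt{D_j}/\Lambda$. \qed

\subsubsection{Proof for Lemma \ref{L4}}

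Let $a_k=2^kt$. Let $\mathcal F_k$ be generated by $g$ and $(aV+Z_a)_{a\le a_k^2}$, where $Z$ is an independent Brownian motion. The endpoint of this path is sufficient for $V$, so the associated error and information are $e_V(a_k)$ and $I_V(a_k)$.

By the chain rule and data processing, the mean relative entropy of the law of $g'$ given $\mathcal F_k$, with respect to the standard Gaussian law, is at most $H+I_V(a_k)$. Therefore
\[
\E\|\E[g'\mid\mathcal F_k]\|^2\le2(H+I_V(a_k)).
\]
The martingale $Q_k=\E[v^+-v\mid\mathcal F_k]$ converges to $v^+-v$ in $L^2$. By (F3),
\[
\E\|Q_{k+1}-Q_k\|^2\le2e_V(a_k)\le4I_V(a_k)/a_k^2 .
\]
With $Q_{-1}=0$, Young's inequality gives
\begin{align*}
\E\ip{g'}{v^+-v}&\le\sum_{k\ge0}\Big(\frac{H+I_V(a_k)}{a_k}+\frac{a_k}2\E\|Q_k-Q_{k-1}\|^2\Big)\\
&\le\frac t2\E\|v^+-v\|^2+\frac{2H}t+5\sum_{k\ge0}\frac{I_V(a_k)}{a_k}.
\end{align*}
By (F3), the last sum is at most $2\Gamma_V(t)$. \qed

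\subsection{Proof for Theorem \ref{T2}}

Take $N$ and $D_j$ from Lemma \ref{L3}, and put $\iota=D_{N+1}/10$ and $H=\Lambda^{12}m$. By (F1), outside an event of probability $2e^{-2m}$,
\begin{equation}\label{diam}
\|S(u-u')\|\le5\quad(u,u'\in\M),\qquad \|S\|^2\le16dm .
\end{equation}
Suppose, for a contradiction, that with probability more than $e^{-2m}$ these bounds hold and the conclusion fails for some $(v,r)$.

{\it Step 1: describing a failure.} For $j\le N+1$, let $\theta_j$ be the least number $2^km$, $k\ge0$, with $\Psi_{\theta_j}\le D_j/2$. By \eqref{basic} and $\Psi_m\ge\delta$,
\[
\theta_1\ge\Lambda^{18}m,\qquad\theta_{j+1}\ge\Lambda^{18}\theta_j,\qquad
D_j/8\le\Psi_\theta\le D_j/2\ \text{ on }[\theta_j,2\theta_j].
\]
Since $\Psi_\theta\le\kappa\|S\|^2/(2\theta)$, we also have $\theta_j/m\le32\kappa d/D_j$. As the conclusion fails, for each $j\le N$ there is $\vartheta_j\in[\theta_j,2\theta_j]$ with $\|S\Delta_{\vartheta_j}\|^2\ge\delta D_j/8$.

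Choose $r_0$ in a fixed $\iota$-net of the sphere with $\|r-r_0\|\le\iota$. Then $|\ip{r_0}{S\Delta_{\vartheta_j}}|\le2D_j$ by \eqref{basic} and \eqref{diam}. So a fixed $\frac12$-net of the unit sphere of $r_0^\perp$ contains $q_j$ with
\begin{equation}\label{bad}
\ip{S^Tq_j}{\Delta_{\vartheta_j}}\ge\sqrt{\delta D_j}/6 .
\end{equation}
Finally, choose $\vartheta_j^0$ from a grid of at most $1/\iota$ points, determined by $\theta_j$, so that $|1/\vartheta_j-1/\vartheta_j^0|\le\iota/\theta_j$.

The number of possible labels $(r_0,(\theta_j),(\vartheta_j^0),(q_j))$ is at most
\[
(3/\iota)^m\,\big(\log_2(32\kappa d/\iota)\big)^{N+1}\,\iota^{-N}\,5^{mN}\le e^{C\Lambda^9m}.
\]
Hence one label occurs with probability at least $e^{-H}$. Fix it, and condition on the event that \eqref{diam} holds and some $(v,r,(\vartheta_j))$ satisfies the inequalities above for this label. These conditions are closed, and the witnesses range over a compact set, so a witness can be chosen as a Borel function of $S$.

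{\it Step 2: choosing a scale.} Let $g=S^Tr_0$. Before conditioning, $(g,S^Tq_j)$ is standard Gaussian, so afterwards its density ratio is at most $e^H$. By \eqref{diam}, replacing $S^Tr$ by $g$ changes any gap by at most $5\iota$. Thus $(g,v)$ is an $H$-pair with $\varphi(\theta_j)\le D_j$. Fix the index $j$ given by Lemma \ref{L3}, and write $\Delta=\Delta_{\vartheta_j}$, $v^+=v+\Delta$ and $V=(v,v^+)$.

{\it Step 3: including the next point.} Let $T(v)$ be the maximizer in $\Psi_{\vartheta_j^0}(v;g)$. Given $g$, the map $T$ is nonexpansive for $|\cdot|$, hence $\sqrt\kappa$-Lipschitz for $\|\cdot\|$. Adding the optimality conditions of $v^+$ and $T(v)$ gives
\[
|v^+-T(v)|^2\le\ip{r/\vartheta_j-r_0/\vartheta_j^0}{S(v^+-T(v))}\le10\iota/\theta_j .
\]
Estimate $V$ by $(\hat v,T(\hat v))$, where $\hat v$ is the conditional mean of $v$. This shows that
\begin{equation}\label{head}
e_V(t)\le3\kappa\,e_v(t)+20\kappa\iota/\theta_j\qquad\text{for all }t .
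\end{equation}

Optimality of $v^+$ also gives $\ip{S^Tr}{u-v^+}\le\vartheta_j|\Delta|\,\|u-v^+\|$ for $u\in\M$. By \eqref{basic},
\[
\Phi_\theta(v^+;g)\le\frac{\vartheta_j^2|\Delta|^2}{2\theta}+5\iota\le\frac{\theta_jD_j}\theta+5\iota .
\]
So \eqref{tail} applies to $(g,v^+)$ at $(\theta,\tau)=(2\Lambda^2\theta_j,\Lambda^{-2}D_j)$. With $t^+=2\Lambda^3\theta_j/\sqrt{D_j}$, it gives $\int_{t^+}^\infty e_{v^+}\le56\sqrt{D_j}/\Lambda$. Use \eqref{head} below $t^+$, and $e_V\le e_v+e_{v^+}$ above $t^+$. By (F3),
\[
\Gamma_V(t_j)\le3\kappa\Gamma_v(t_j)+40\kappa\Lambda^3\iota/\sqrt{D_j}+56\sqrt{D_j}/\Lambda\le C\kappa\sqrt{D_j}/\Lambda .
\]

{\it Step 4: the contradiction.} We have $t_j\|\Delta\|^2\le\kappa\Lambda^{-3}\sqrt{D_j}$ by \eqref{basic}, and $H/t_j\le\Lambda^{-3}\sqrt{D_j}$. Lemma \ref{L4} now yields
\[
\E\ip{S^Tq_j}{\Delta}\le C\kappa\sqrt{D_j}/\Lambda .
\]
This contradicts \eqref{bad} when the constant in the definition of $\Lambda$ is large enough. \qed

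\subsection{The constant in Theorem \ref{T2} must be exponentially small}\label{sharp}

Fix an integer $N$, put $\delta=1/(10N)$ and $\kappa=1$, and let $m\to\infty$. Let $\M$ be the product of balls of dimension $d_k=m^{k+1}$ and radius $1/(N\sqrt{d_k})$, $1\le k\le N$, and split $S=[S_1,\dots,S_N]$ accordingly. With probability tending to one, $S_kS_k^T=d_k(I+o(1))$. For orthonormal $r,q$, put $r_k=r\cos2^{-k}-q\sin2^{-k}$. Let the $k$th block of $v$ be the boundary point in direction $S_k^Tr_k$. Then
\[
S\Delta_\theta=\frac1N\sum_k\Big(\frac{r_k+p_kr}{\|r_k+p_kr\|}-r_k\Big)+o(1),\qquad p_k=Nd_k/\theta,
\]
uniformly in $\theta$. In particular, $\Psi_m\ge(1-\cos\frac12)/N-o(1)\ge\delta$.

Given $\theta$, let $d_i$ be nearest to it on a logarithmic scale. Then $p_k\to0$ for $k<i$, and $p_k\to\infty$ for $k>i$. Hence $\Psi_\theta\le\ip{r}{S\Delta_\theta}\le4^{-i}/N$. If $i<N$, then $\ip{q}{S\Delta_\theta}\ge\sin(2^{-i-1})/N-o(1)$, so $\|S\Delta_\theta\|^2>\delta\Psi_\theta$. The conclusion of Theorem \ref{T2} therefore forces $c_0\le4^{-N}$.

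\subsection{Proof for Theorem \ref{T3}}

Notation in this subsection is local. Put
\[
\beta=\omega/\sqrt\ell,\qquad\lambda=\omega/(1-\omega)>\sqrt\gamma .
\]
The cone is $\mathcal C=\{(t,z):\|z\|\le\beta t\}$, so $\W=\beta\sqrt d\,(1+o(1))+O(1)=(\omega+o(1))\sqrt m$. If $\|y\|>\beta p$ and $p+\beta\|y\|>0$, then
\begin{equation}\label{proj}
\mathcal P_{\mathcal C}(p,y)=t^+(1,\beta y/\|y\|),\qquad t^+=\frac{p+\beta\|y\|}{1+\beta^2}.
\end{equation}
When $t^+\le1$, this is also the projection onto $\K-x^\star$. These conditions hold in every use below.

Write $B=SA/\sqrt m=[\,b\ \ G\,]$, where $b$ is the first column. Absorb the factor $m$ into $\eta$, and put $\rho=\ell\eta$. Write $GG^T=\ell(I+E)$. With probability tending to one,
\[
\|b\|=1+o(1),\qquad\|E\|\le3\ell^{-1/2},\qquad\|P_{b^\perp}Eb\|=(1+o(1))\ell^{-1/2}.
\]
The second estimate follows from (F1), and the third by conditioning on $b$ and $G^Tb$. The rest of the proof is deterministic. The step $\rho=\rho_0<1$ is always accepted, because $\|B\|^2=\ell(1+o(1))$. So every trial has the form $\rho_i=\rho_0\gamma^i$ with $i\ge0$; we call $i$ its index.

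There is $\nu=\ell(1/\lambda+o(1))$ for which $z_*=-G^T(GG^T+\nu I)^{-1}b/\beta$ is a unit vector. It satisfies
\[
G^T(b+\beta Gz_*)=-\nu\beta z_*,\qquad b+\beta Gz_*=(1-\omega)b+o(1).
\]
For an error $x-x^\star=t(1,\beta z)$ with $z$ a unit vector in $\operatorname{range}(G^T)$, define the amplitude $\phi=\sqrt\ell\,\|z-z_*\|$. We write $\Delta=x(\eta)-x$.

{\it The first iteration.} The initial error is $(1,0)$. Uniformly for $\rho_0\le\rho\le\ell$, \eqref{proj} gives $z=-G^Tb/\|G^Tb\|$ and $1-t^+=(\eta(1-\omega)+\beta^2)(1+o(1))$. Consequently,
\[
\|B\Delta\|=\omega+\eta(1-\omega)^2+o(1),\qquad
\|\Delta\|^2/\eta\le\eta(1-\omega)^2+\omega^2/\rho+o(1).
\]
Since $\omega>1/2$ and $\rho_1>1$, every index $i\ge1$ is rejected. Thus $t_1=1-O(1/\ell)$. The vector $z_*$ is proportional to $-G^T(I+(\omega+o(1))E)^{-1}b$. The matrix $G^T/\sqrt\ell$ changes small angles by a factor $1+o(1)$. Hence $\phi_1=\omega+o(1)$.

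{\it A later iteration.} By homogeneity take $t=1$, and put $e=z-z_*$. The following estimates are uniform when $\rho\ge\rho_0$ and $\phi$ lie in bounded sets. Before projection, the error is $(p,y)$ with
\[
p=1-\eta(1-\omega+o(1)),\qquad y=\beta\big[(1+\eta\nu)z_*+(I-\eta G^TG)e\big].
\]
Use \eqref{proj}, $\ip{e}{z_*}=-\|e\|^2/2$ and $\eta G^TGe=\rho e+o(\|e\|)$. We obtain
\begin{equation}\label{dyn}
t^+=1-\frac{\rho(1-\omega)^2+o(1)}\ell,\qquad
e^+=\frac{1-\rho}{1+\rho/\lambda}\,e+o(\|e\|).
\end{equation}
With $\chi=\phi/(1+\rho/\lambda)$, this gives $\ell\beta\|e^+-e\|=\rho\chi+o(1)$, and so
\[
\ell^2\|\Delta\|^2=\rho^2\big((1-\omega)^4+\chi^2\big)+o(1),\qquad
\ell^2\eta\|B\Delta\|^2=\rho^3\chi^2+o(1).
\]
Thus, up to an $o(1)$ margin, a trial of index $i\ge1$ is accepted exactly when $\phi\le T_i$. An accepted index $i\ge0$ multiplies $\phi$ by $M_i+o(1)$. Here
\[
T_i=\frac{(1-\omega)^2(1+\rho_i/\lambda)}{\sqrt{\rho_i-1}},\qquad
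M_i=\frac{|1-\rho_i|}{1+\rho_i/\lambda}.
\]
We have $0<M_i<\lambda$, $M_0<1$, $M_i\to\lambda$ and $T_i\asymp\gamma^{i/2}$.

{\it The indices stay bounded.} Fix $\lambda'\in(\sqrt\gamma,\lambda)$, and $i_0\ge1$ such that $M_i>\lambda'$ and $T_{i+1}>T_i$ for all $i\ge i_0$. Put
\[
a=\tfrac12\min\{\omega,\inf_iT_i\},\qquad \phi_-=a\,(\tfrac12\inf_iM_i)^{i_0+1}.
\]
Choose $i_1>i_0$ with $\phi_-(\lambda')^{i_1-i_0}>2T_{i_1}$, and put $\phi_+=\max\{1,4\lambda\max_{1\le i\le i_1}T_i\}$. None of these constants depends on $m$ or $J$. We show by induction that every accepted index is below $i_1$ and that $\phi\le\phi_+$. Under the induction hypothesis, the estimates above apply to all trials up to and including the next iteration.

First, $\phi\ge\phi_-$. Indeed $\phi_1\ge a$, and while $\phi<a$ each first trial is accepted, so the index rises by one per iteration. At most $i_0$ iterations of such a run can decrease $\phi$, in addition to the one that takes $\phi$ below $a$.

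Second, an accepted index $i\ge i_0$ must have been the first trial of its iteration, since rejection at $i+1$ would imply rejection at $i$. So if $i_1$ were accepted, the preceding iterations would have used the indices $i_0,\dots,i_1-1$ in order. The amplitude would then be at least $\phi_-(\lambda')^{i_1-i_0}>2T_{i_1}$, which forces rejection.

Third, index $0$ decreases $\phi$. Any other accepted index $i$ requires $\phi\le2T_i$ and multiplies $\phi$ by at most $2\lambda$. Hence $\phi\le\phi_+$, which completes the induction.

By \eqref{dyn}, $t_{k+1}\ge(1-C'm/d)\,t_k$ for every $k$. Since $\|x_k-x^\star\|\ge t_k$, the theorem follows. \qed

\end{document}
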